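# A Short Proof of Row-Conditional Coverage in Distribution-Free Matrix Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Zhang (2023) showed that full conformal prediction of an entry of an exchangeable matrix is row-conditionally valid under every missing pattern. They also stated a nearly matching upper bound when only the target is missing. We derive both bounds from one identity, obtained by rotating the node labels once and counting. The proof uses neither exchangeability of the scores nor a lemma on quantiles or ranks. We also show that the upper bound, read literally, is false, because a continuous matrix can have tied scores. Our identity determines exactly when that bound holds. Under the original continuity hypothesis, we prove it for the SVD score, and for every score once ties are broken.

## 1 Introduction

### 1.1 Problem set up

Fix $n\ge2$ and $\alpha\in(0,1)$, and put $k:=\lceil(1-\alpha)n\rceil$. Let $\mathbb S$ be the space of real symmetric matrices of order $n+1$. A random $A\in\mathbb S$ is seen through a symmetric mask $M$, where $M_{i,j}=1$ marks a missing entry and $M_{i,j}=0$ an observed one. The target $A_{n+1,n}$ is missing. The rest of the mask is arbitrary and may depend on $A$. An entry and its mirror image count as one entry.

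A *completion* is a matrix $B\in\mathbb S$ that agrees with $A$ on the observed entries. Given Borel non-conformity scores $S_1,\dots,S_n:\mathbb S\to\mathbb R$, let $q(B)$ be the $k$-th smallest of $S_1(B),\dots,S_n(B)$. This is their lower $(1-\alpha)$ empirical quantile.

**Definition 1.1 (Full conformal prediction set; Shao and Zhang, 2023).**
$$
\mathcal I:=\{B_{n+1,n}:\ B\text{ is a completion and }S_n(B)\le q(B)\}.
$$

Our subject is the main theorem of Shao and Zhang, their Theorem 3.1, which bounds the coverage probability of $\mathcal I$.

### 1.2 The proof in the classical setting

The usual analysis of conformal prediction has three parts (Vovk et al., 2005; Lei et al., 2018; Tibshirani et al., 2019). One first proves that the score vector is exchangeable. A quantile lemma for exchangeable vectors then gives the lower bound. Finally, uniformity of the ranks of distinct exchangeable variables gives the upper bound.

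### 1.3 The matrix setting

Row-conditional coverage refers to the latent position of node $n+1$, so its definition requires a latent representation.

**Assumption 1 (Exchangeable matrix).** For a Borel function $g$, symmetric in its two middle arguments,
$$
A_{i,j}=g(\eta,\xi_i,\xi_j,\zeta_{\{i,j\}}), \tag{1}
$$
where the inputs $\eta$, $\xi_i$, $\zeta_{\{i,j\}}$ are i.i.d. Uniform$(0,1)$.

By the Aldous–Hoover theorem, every infinite symmetric jointly exchangeable array has this form in distribution (Kallenberg, 2005, Chapter 7). Shao and Zhang write the model as $A_{i,j}\mid\xi_i,\xi_j\sim f(\xi_i,\xi_j;\cdot)$, independently. That is the case of (1) in which $g$ is the quantile function of $f$ and ignores $\eta$. We do not need their assumption that the entries are bounded.

For $u\in[0,1]$, let $\mathbb P_u$ and $\mathbb E_u$ denote probability and expectation when $\xi_{n+1}$ is set to $u$ and the other inputs keep their law. This defines conditioning on $\xi_{n+1}=u$ for every $u$. The *row-conditional coverage* is
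$$
c(u):=\mathbb P_u(A_{n+1,n}\in\mathcal I).
$$
If this event is not measurable, read $c(u)$ as its inner probability.

### 1.4 Related work

Shao and Zhang (2023) introduced the problem, the set $\mathcal I$, and the idea of handling an arbitrary mask by evaluating scores at the complete matrix. They base their theorem on their Lemma 3.1, which asserts conditional exchangeability of the score vector. Their main text contains no proofs and we have not seen their supplement, so we compare with the route that the main text lays out.

The counting step below comes from the theory of randomization tests (Hoeffding, 1952). The closest earlier argument is that of Chernozhukov et al. (2018, Theorem 1), who applied it to conformal prediction, with cyclic shifts among their examples. Dobriban and Yu (2023) treat compact groups and general observation maps, and Tibshirani et al. (2026) point out that validity does not require exchangeable scores. Lunde et al. (2026) study prediction in arrays when the data and the mask are jointly exchangeable, an assumption not made here.

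### 1.5 Our contributions

First, we prove both coverage bounds by one short argument with no auxiliary lemma. It uses a single permutation, and so needs less symmetry than the original theorem. The entire proof is Section S1.

Second, we identify a missing hypothesis in the original upper bound, give a counterexample, and obtain the exact condition under which the bound holds.

Third, we recover the upper bound from continuity of $A$ alone, for the SVD score and for all scores with a deterministic tie-breaking rule.

## 2 Understanding the problem

### 2.1 The statement to be proved

For a permutation $\pi$ of $\{1,\dots,n\}$, extended by $\pi(n+1)=n+1$, write $(B^\pi)_{i,j}:=B_{\pi^{-1}(i),\pi^{-1}(j)}$. Shao and Zhang call the scores *row-conditionally symmetric* if, for every such $\pi$,
$$
S_{\pi(j)}(B^\pi)=S_j(B)\qquad\text{for all }B\text{ and all }j\le n. \tag{2}
$$
For these scores, their theorem makes two assertions for every $u\in[0,1]$.

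1. **Lower bound:** $c(u)\ge1-\alpha$ under any missing pattern.
2. **Upper bound:** $c(u)\le1-\alpha+1/n$ if only the target is missing and $A$ has a continuous distribution.

### 2.2 Continuous matrices versus distinct scores

The classical upper bound assumes continuity of the *scores* (Lei et al., 2018), which rules out ties. Continuity of the *matrix* does not rule them out.

**Proposition 2.1 (The literal upper bound fails).** *Let $\alpha n>1$, let the entries of $A$ on and above the diagonal be i.i.d. Uniform$(-1,1)$, independent of the $\xi_i$, and let only the target be missing. There are row-conditionally symmetric scores with $c(u)>1-\alpha+1/n$ for all $u$. For $n\ge3$, one example is the neighborhood smoothing score of Shao and Zhang with a sufficiently small fixed bandwidth.*

**Remark 2.1.** Every correct proof of the upper bound must therefore restrict ties. We take the intended hypothesis to be that the scores are almost surely distinct. Section 3.2 returns to the literal hypothesis.

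## 3 Our argument and its consequences

### 3.1 One identity for both bounds

Let $\rho$ be the rotation $1\mapsto2\mapsto\cdots\mapsto n\mapsto1$, which fixes $n+1$. Count the scores of the complete matrix that fall at or below the threshold:
$$
N:=\#\{j\le n:\ S_j(A)\le q(A)\}.
$$
Rotation shows that every index has the same chance of being counted. That chance must then be $\mathbb E_uN/n$.

**Theorem 3.1 (Row-conditional coverage).** *Suppose Assumption 1 holds and (2) holds for $\pi=\rho$. For every $u\in[0,1]$ and every missing mechanism,*
$$
c(u)\ \ge\ \frac{\mathbb E_uN}{n}\ \ge\ \frac kn\ \ge\ 1-\alpha. \tag{3}
$$
*If only the target is missing, the first inequality is an equality. If, in addition, $S_1(A),\dots,S_n(A)$ are $\mathbb P_u$-almost surely distinct, then*
$$
c(u)=k/n<1-\alpha+1/n.
$$

**Remark 3.1.** With only the target missing, the theorem shows that the original upper bound holds *if and only if* $\mathbb E_uN\le(1-\alpha)n+1$. Thus it covers every case in which that bound is true, including cases with ties.

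**Remark 3.2.** For the lower bound, the only property of completions we use is that $A$ is one of them. One may therefore allow asymmetric guesses, or restrict guesses to a known range $[-C_0,C_0]$ for the entries.

### 3.2 The upper bound for continuous matrices

We consider two kinds of score for which continuity of $A$ is enough.

**(a) Any score, with ties broken.** Start from scores satisfying (2) for $\rho$. In Definition 1.1, replace $S_j(B)$ by the pair $(S_j(B),B_{n+1,j})$, and order pairs lexicographically.

**(b) The SVD score, without tie-breaking.** Fix $1\le r\le n$. Let $R(B)$ be $B$ minus its rank-$r$ truncated SVD, and set $S_j(B):=|R(B)_{n+1,j}|$. For definiteness, put $R(B):=0$ on the Lebesgue-null set where $B$ has a zero or repeated singular value.

**Theorem 3.2.** *Suppose Assumption 1 holds, only the target is missing, and $A$ has a Lebesgue density on $\mathbb S$ under $\mathbb P_u$. In cases (a) and (b), $c(u)=k/n<1-\alpha+1/n$. If only the unconditional law of $A$ is assumed to have a density, this holds for almost every $u$.*

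### 3.3 Algorithmic stability

The coverage guarantee for Shao and Zhang's accelerated method, their Theorem 3.2, follows by inclusion. The method, which builds on Ndiaye (2022), is as follows.

For each candidate $z$, choose one completion $\widehat B_z$ with target entry $z$. Let $\tau_j$ bound $|S_j(B)-S_j(B')|$ over all pairs of completions that share their target entry. Put $z$ in $\mathcal I^{\rm AS}$ when $S_n(\widehat B_z)-\tau_n$ is at most the $k$-th smallest of the numbers $S_j(\widehat B_z)+\tau_j$.

**Corollary 3.3.** *We always have $\mathcal I\subseteq\mathcal I^{\rm AS}$. Hence, under Assumption 1 and (2) for $\pi=\rho$, we have $\mathbb P_u(A_{n+1,n}\in\mathcal I^{\rm AS})\ge1-\alpha$ for all $u$ and every missing mechanism.*

## 4 An example without exchangeable scores

The exchangeability lemma cannot be implicit in our proof, because its conclusion can fail under our hypotheses. Take $n\ge4$, the matrix of Proposition 2.1, and
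$$
S_j(B):=B_{n+1,j}+B_{n+1,\rho(j)}.
$$
These scores satisfy (2) for $\rho$ and are almost surely distinct, so Theorem 3.1 gives both bounds. Yet $\operatorname{Cov}(S_1(A),S_2(A))=1/3$ while $\operatorname{Cov}(S_1(A),S_3(A))=0$. The score vector is not exchangeable.

## 5 Discussion

The classical route establishes invariance of an $n$-dimensional law under $n!$ permutations, and then extracts the two bounds from facts about quantiles and ranks. Our proof establishes only that $n$ probabilities are equal, and adds them. The upper bound is the equality case of the lower bound. The chain (3) also separates the three sources of over-coverage, which are, in order, other missing entries, ties, and rounding.

The gain is one of economy rather than a new technique. We know of no shorter complete proof of this theorem, but we do not claim to improve on Hoeffding's counting step itself. A reader who specialized the argument of Chernozhukov et al. (2018) to the model (1), and combined it with Shao and Zhang's use of the complete matrix, would obtain essentially our proof of the lower bound.

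## Supplemental Material

### S1 Proof of Theorem 3.1

Put $p_j:=\mathbb P_u(S_j(A)\le q(A))$. The matrix $A^\rho$ is given by (1) with the i.i.d. inputs permuted and $\xi_{n+1}=u$ left in place, so it has the same law as $A$. By (2), its scores are those of $A$ rotated, so $q(A^\rho)=q(A)$. Therefore
$$
p_j=\mathbb P_u\big(S_{\rho(j)}(A^\rho)\le q(A^\rho)\big)=p_{\rho(j)}.
$$
Thus $p_1=\dots=p_n$. Their sum is $\mathbb E_uN$, so $p_n=\mathbb E_uN/n$.

Whatever the mask, $A$ is a completion, so $c(u)\ge p_n$. If only the target is missing, $A$ is the only completion with target entry $A_{n+1,n}$, so $c(u)=p_n$.

Finally, $q(A)$ is the $k$-th smallest score, so $N\ge k$, with equality when the scores are distinct. Since $(1-\alpha)n\le k<(1-\alpha)n+1$, all assertions follow. ∎

### S2 Proof of Proposition 2.1

The scores $S_j\equiv0$ satisfy (2) and give $c(u)=1>1-\alpha+1/n$.

For the second example, let $b_1,\dots,b_n$ be the columns of the upper-left $n\times n$ block of $B$. The neighborhood smoothing score with bandwidth $h$ is
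$$
S_j(B)=\sum_{i\ne j}\max\{1-d_{ij}(B)/h,\,0\}\,|B_{n+1,i}-B_{n+1,j}|,
\qquad
d_{ij}(B)=\frac{\sum_{\ell\ne i,j}|\langle b_i-b_j,b_\ell\rangle|}{n(n-2)},
$$
with $i,j,\ell\le n$. It satisfies (2). Each inner product is a nonzero polynomial in the entries, since it contains the monomial $B_{i,i}B_{i,\ell}$. Hence $D:=\min_{i\ne j}d_{ij}(A)>0$ almost surely.

On $\{D\ge h\}$ all scores of $A$ vanish, so the target is covered. Thus $c(u)\ge\mathbb P(D\ge h)$. The right side does not depend on $u$ and tends to $1$ as $h\downarrow0$. ∎

### S3 Proof of Theorem 3.2

It suffices to check (2) for $\rho$ and to show that the matrices with tied scores form a Lebesgue-null set. Such a set has $\mathbb P_u$-probability zero whenever $A$ has a density under $\mathbb P_u$. If $A$ has a density under $\mathbb P=\int_0^1\mathbb P_u\,du$, the set has $\mathbb P_u$-probability zero for almost every $u$. Theorem 3.1 then applies.

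**(a)** Section S1 uses only the total order on scores, so it applies to pairs. The pairs satisfy (2) for $\rho$ because $(B^\rho)_{n+1,\rho(j)}=B_{n+1,j}$. A tie forces $B_{n+1,i}=B_{n+1,j}$ for some $i\ne j$, which confines $B$ to finitely many hyperplanes.

**(b)** Let $G\subset\mathbb S$ consist of the matrices with distinct nonzero singular values. Its complement is null, being the zero set of a nonzero polynomial: $\det B$ times the discriminant of the characteristic polynomial of $B^2$. For orthogonal $O$, the map $B\mapsto O^\top BO$ preserves $G$, and
$$
R(O^\top BO)=O^\top R(B)\,O.
$$
Taking $O$ to be a permutation matrix gives (2).

Fix distinct $i,j\le n$ and a sign, and put $v:=(e_i\pm e_j)/\sqrt2$. Every matrix in $G$ with a tie lies in one of the finitely many sets
$$
T:=\{B\in G:\ e_{n+1}^\top R(B)\,v=0\}.
$$
To see that $T$ is null, fix $B\in G$ and let $O$ be a uniformly random orthogonal matrix. Put $x:=Oe_{n+1}$ and $y:=Ov$. Then $O^\top BO\in T$ exactly when $x^\top R(B)\,y=0$.

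The matrix $R(B)$ has rank $n+1-r\in\{1,\dots,n\}$, so it is not a multiple of the identity. Hence the uniform unit vector $x$ is almost surely not an eigenvector, which means that $R(B)x$ has a nonzero component in $x^\perp$. Given $x$, the vector $y$ is uniform on the unit sphere of $x^\perp$, so it is almost surely not orthogonal to that component. Thus $\mathbb P_O(O^\top BO\in T)=0$.

The map $B\mapsto O^\top BO$ is a linear isometry for the Frobenius norm, so it preserves Lebesgue measure on $\mathbb S$. Tonelli's theorem now gives
$$
\operatorname{Leb}(T)=\int_G\mathbb P_O(O^\top BO\in T)\,dB=0. \qquad ∎
$$

### S4 Proof of Corollary 3.3

Let $z\in\mathcal I$, and let $B$ be a completion with target entry $z$ and $S_n(B)\le q(B)$. Then
$$
S_n(\widehat B_z)-\tau_n\le S_n(B)\le q(B).
$$
Since $S_j(B)\le S_j(\widehat B_z)+\tau_j$ for every $j$, the number $q(B)$ is at most the $k$-th smallest of the $S_j(\widehat B_z)+\tau_j$. Hence $z\in\mathcal I^{\rm AS}$, and the coverage bound follows from Theorem 3.1. ∎
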